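\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath}
\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\left(#1\right)}}

\begin{document}

\title{Entropy-Only Bounds with Read/Write Streams:\\A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gagie showed that, with polylogarithmic memory and passes, entropy-only compression is possible with two read/write streams but not with one. We give a short, elementary proof, for deterministic algorithms over a fixed alphabet and the standard model, in which stream length is unrestricted. We first show that a table of counts and an arithmetic code match Manzini's entropy-only bound in logarithmic space, so two streams and logarithmically many passes suffice for both encoding and decoding. We then prove the one-stream lower bound by direct counting. It holds when the additive constant for order $k$ is at most $2^{2^{o(k)}}$, and we show that some such restriction is necessary.
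\end{abstract}

\section{Introduction} \label{sec:introduction}

Data too large for memory are best processed by scanning, and the read/write streams of Grohe and Schweikardt~\cite{GS05,HS08} let us ask how much a second disk helps. In this model a deterministic machine has a small memory and some tapes, called streams, each with one head and unrestricted length. The first stream initially holds the input, and a new pass begins whenever a head reverses. Output is appended to a write-only tape. Our input is a string $s$ of length $n \geq 2$ over an alphabet of constant size $\sigma \geq 2$; logarithms are binary and $\epsilon > 0$ is any constant. A lossless compressor achieves an \emph{entropy-only bound} if it stores every $s$ in at most $\lambda n H_k^*(s) + g_k$ bits for all $k$ at once, where $H_k^*$ is the modified empirical entropy of order $k$, $\lambda$ is constant and $g_k$ does not depend on $s$. Gagie~\cite{Gag12} proved that such a bound is achievable with two streams, $\Oh{\log n}$ bits of memory and $\Oh{\log^2 n}$ passes, but not with one stream and polylogarithmic memory and passes. The negative half tacitly assumes that $g_k$ does not grow too fast. We make this explicit as $g_k \leq 2^{2^{o(k)}}$, which includes the usual exponential growth, and show that the exponent $o(k)$ cannot be replaced by $\delta k$ for any $\delta > 0$.

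Gagie's upper bound computes the Burrows--Wheeler Transform (BWT) by suffix sorting, inverts it by ranking a permutation, and then invokes Manzini's analysis~\cite{Man01} of the BWT followed by move-to-front, run-length and arithmetic coding. Most of the work lies in that analysis. It has since been simplified or sharpened in several ways~\cite{FGMS05,KLV07,GM10}, some giving smaller coefficients than ours, but those arguments still go through the BWT. Gagie's lower bound combines crossing sequences with the enumeration of De Bruijn cycles. Of all these ingredients we keep only arithmetic coding and crossing sequences, and we prove what we need about both.

In Section~\ref{sec:semi-static} we show that the textbook compressor, which writes a table of counts and then codes $s$ with respect to it, needs just one change: it should forget the count of any context that has only one distinct successor. By Bernoulli's inequality, the entropy pays for all the remaining counts. In Section~\ref{sec:periodic} we show that one stream is not enough to compress certain periodic strings of entropy zero, using a union bound in place of De Bruijn cycles. In Section~\ref{sec:entropy-only} we deduce both halves of Gagie's theorem. We obtain the same coefficient as he does, with $\Oh{\log n}$ passes instead of $\Oh{\log^2 n}$. Our streams grow to polynomial length, whereas sorting keeps them nearly linear; neither the model nor the theorem restricts this length.

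\section{Semi-static compression} \label{sec:semi-static}

If the distinct characters of a string $x$ occur $x_1, \ldots, x_d$ times, then $|x| H_0(x) = \sum_j x_j \log (|x| / x_j)$. For a context $w$, let $w_s$ list the characters that directly follow the occurrences of $w$ in $s$ (so $w_s = s$ if $w$ is empty), and let $n_{wa}$ count the copies of $a$ in $w_s$. Fix $k \geq 0$. For $k < i \leq n$, put $q_i = n_{wa} / |w_s|$, where $a = s[i]$ and $w$ consists of the $k$ characters before it. Then $1/n \leq q_i \leq 1$, and the $k$th-order empirical entropy is given by
\begin{equation} \label{eq:entropy}
n H_k(s) = \sum_{|w| = k} |w_s| H_0(w_s) = \sum_{k < i \leq n} \log (1 / q_i)\,.
\end{equation}

It is well known that the counts $n_{wa}$, followed by an arithmetic code, take $n H_k(s) + \Oh{\sigma^{k+1} \log n}$ bits (see, e.g.,~\cite{Gag06}). This is not an entropy-only bound, because the table's cost multiplies a function of $k$ by a function of $n$. The following lemma lets us separate them. It strengthens the familiar fact that $|x| H_0(x) \geq \log |x|$ unless $x$ is unary.

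\begin{lemma} \label{lem:counts}
If $x$ has $d \geq 2$ distinct characters, occurring $x_1, \ldots, x_d$ times, then $\sum_j \log (1 + x_j) \leq |x| H_0(x)$.
\end{lemma}

\begin{proof}
Set $x_{d+1} = x_1$. For each $j \leq d$, Bernoulli's inequality gives
\[
\left( \frac{|x|}{x_j} \right)^{x_j}
= \left( 1 + \frac{|x| - x_j}{x_j} \right)^{x_j}
\geq 1 + |x| - x_j
\geq 1 + x_{j+1}\,.
\]
Take logarithms and sum over $j$. \qed
\end{proof}

To keep our numbers short we restart the arithmetic coder whenever its interval becomes small, as in Boncelet's block arithmetic coding~\cite{Bon93}. To handle all orders at once we try each and keep the best, as Gagie~\cite{Gag07} did with the Schindler Transform.

\begin{theorem} \label{thm:logspace}
With read-only random access to the input and $\Oh{\log n}$ bits of memory, we can encode $s$ in at most
\[(3 + \epsilon) (n H_k(s) + \log n) + \Oh{\sigma^{k+1}}\]
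bits for all $k \geq 0$ at once, and decode it again.
\end{theorem}

\begin{proof}
First fix $k$ with $\sigma^k \leq n$. The encoding has two parts.

\paragraph{The table.}
We write $n$, $k$, the first $k$ characters of $s$, and all $\sigma^{k+1}$ counts $n_{wa}$ in lexicographic order, except that when $w_s$ is unary we replace its only nonzero count by 1. The table still determines the ratios $n_{wa} / |w_s|$. We write each integer $y \geq 0$ as Elias's self-delimiting delta code~\cite{Eli75} for $y + 1$, which has at most $(1 + \epsilon) \log (1 + y) + \Oh{1}$ bits. A context with $w_s$ empty or unary thus costs $\Oh{\sigma}$ bits and, by Lemma~\ref{lem:counts}, any other costs at most $(1 + \epsilon) |w_s| H_0(w_s) + \Oh{\sigma}$. Hence this part has at most $(1 + \epsilon) (n H_k(s) + \log n) + \Oh{\sigma^{k+1}}$ bits.

\paragraph{The codewords.}
Let $b = 2 \lceil \log (2n) \rceil$. We maintain an interval of integers, initially $\{0, \ldots, 2^b - 1\}$, and process $s[k+1], \ldots, s[n]$ in order. Suppose the interval has size $R$ when we reach $s[i]$, whose context is $w$. Starting from its left end, we lay out consecutive subintervals of sizes $\lfloor R\, n_{wa} / |w_s| \rfloor$, one for each character $a$, and keep the one for $s[i]$. If its size $\lfloor R q_i \rfloor$ is less than $n$, or if $i = n$, then we end the current \emph{phrase}: we write the least remaining integer as a $b$-bit codeword and reset the interval. The interval is never empty, since each step begins with $R \geq n \geq 1 / q_i$.

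Let $P$ be the product of the $q_i$ over a phrase. Each of its at most $n$ roundings loses less than 1, and later multiplications do not enlarge the loss, so its final interval has size at least $2^b P - n$. For every phrase but the last, this size is less than $n$. Then $P < 2n / 2^b \leq 2^{-b/2}$, that is, $b < 2 \log (1/P)$. Summing over the phrases and using~\eqref{eq:entropy}, the codewords have at most $2 n H_k(s) + b \leq 2 (n H_k(s) + \log n) + 4$ bits. Together the two parts meet the claimed bound for this $k$.

\paragraph{Decoding and memory.}
The decoder keeps the last $k$ characters and the same interval as the encoder. It computes the subintervals from the table and outputs the character whose subinterval contains the current codeword. This is correct because the intervals of a phrase are nested. It detects the end of a phrase by the encoder's test, and then reads the next codeword. Neither algorithm keeps the table in memory: whenever an entry is needed, the encoder recomputes it by scanning $s$ and the decoder finds it by scanning the encoding. Each therefore stores only a constant number of $k$-tuples and integers, all of $\Oh{\log n}$ bits.

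\paragraph{Choosing $k$.}
We run the encoder for every $k$ with $\sigma^k \leq n$, counting its output instead of writing it, and then write the shortest encoding. This proves the bound for those $k$. If $\sigma^k > n$, then the encoding of order 0 already has $\Oh{n} \subseteq \Oh{\sigma^{k+1}}$ bits. \qed
\end{proof}

\section{Periodic strings} \label{sec:periodic}

Gagie's idea for the lower bound~\cite{Gag12} is that a machine with one stream cannot exploit a period much longer than the product of its memory and passes. He takes the repeated substring to be a De Bruijn cycle, so that the entropy is zero, and must then know that there are many such cycles. If we allow contexts twice as long, the standard birthday bound shows that a random substring will do. For a binary string $t$, let $\bar t$ be the prefix of length $n$ of $t t t \cdots$.

\begin{lemma} \label{lem:birthday}
If $\ell \geq 2$ and $k = \lceil 2 \log \ell \rceil \leq \ell / 2$, then $H_k(\bar t) = 0$ for at least half of the strings $t \in \{0, 1\}^\ell$.
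\end{lemma}

\begin{proof}
Choose $t$ uniformly at random and view it as a cycle. Any two distinct positions can be written as $i$ and $i + d$ modulo $\ell$, with $1 \leq d \leq \ell / 2$. Reveal in order the $d + k \leq \ell$ bits starting at $i$. The $k$-tuples at $i$ and $i + d$ are equal exactly when each of the last $k$ bits repeats the bit $d$ places before it, which has probability $2^{-k} \leq 1 / \ell^2$. There are fewer than $\ell^2 / 2$ pairs, so with probability at least $1/2$ the cycle's $k$-tuples are all distinct. In that case each $k$-tuple in $\bar t$ determines its successor. \qed
\end{proof}

We now use crossing sequences~\cite{Hen65} as Gagie does, phrasing the argument as a single application of the pigeonhole principle.

\begin{theorem} \label{thm:periodic}
Consider any deterministic lossless compressor with one stream and polylogarithmic memory and passes. For every sufficiently large $n$, it outputs more than $n / 4$ bits on some binary string $s$ of length $n$ that has polylogarithmic period and $H_k(s) = 0$, where $k = \Theta(\log \log n)$.
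\end{theorem}

\begin{proof}
Let the integers $m \geq \log n$ and $p \geq 1$ be polylogarithmic bounds on the bits of memory (including the control state) and the passes. Put $\ell = m p \lceil \log n \rceil$ and $k = \lceil 2 \log \ell \rceil$. Lemma~\ref{lem:birthday} gives at least $2^{\ell - 1}$ strings $t \in \{0,1\}^\ell$ with $H_k(\bar t) = 0$. Suppose that the output on each such $\bar t$ has at most $n / 4$ bits.

The complete copies of $t$ initially occupy $\lfloor n / \ell \rfloor \geq n / (2 \ell)$ disjoint blocks of the stream, so the machine outputs at most $\ell / 2$ bits in total while its head is over one of them. For each $t$, choose such a block and record
\begin{itemize}
\item the block's position and the bits output over it;
\item for each time the head crosses an end of the block, in order, which end it crosses, the memory just afterwards, and the number of bits output over the block so far.
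\end{itemize}
Each end is crossed at most once per pass, so there are at most $2^{\ell / 2 + \Oh{m p}}$ possible records. For large $n$ this is less than $2^{\ell - 1}$, so two strings $t \neq u$ have the same record.

Now replace the recorded block of $\bar t$ by $u$, and run the machine on the result. By induction on the crossings, it behaves outside the block as it did on $\bar t$ and inside the block as it did on $\bar u$, because those two runs agree on the head's position and the memory at every crossing. By the record, those runs also output the same bits during each visit to the block. The modified string therefore has the same encoding as $\bar t$, which is impossible for a lossless compressor. \qed
\end{proof}

As a by-product we recover Gagie's lower bound for grammar-based compression. By repeated squaring, $\bar t$ has a grammar with $\Oh{\ell + \log n}$ symbols, and $n / 4$ exceeds every polynomial in that quantity for large $n$.

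\section{Entropy-only bounds} \label{sec:entropy-only}

Manzini~\cite{Man01} modified empirical entropy so that a unary string pays for its length. Let $|x| H_0^*(x)$ be $1 + \lfloor \log |x| \rfloor$ if $x$ is nonempty and unary, and $|x| H_0(x)$ otherwise. Then $n H_k^*(s)$ is the minimum of $\sum_{w \in Q} |w_s| H_0^*(w_s)$ over the sets $Q$ of contexts of length at most $k$ that contain exactly one suffix of each $k$-tuple. We need the standard inequalities
\begin{equation} \label{eq:modified}
n H_k(s) \leq n H_k^*(s) \leq n H_k(s) + \sigma^k (1 + \log n)
\quad \mbox{and} \quad
\log n \leq n H_k^*(s) + k\,.
\end{equation}
The first holds because $H_0^* \geq H_0$ and refining contexts cannot increase empirical entropy. For the second, let $Q$ contain all the $k$-tuples. For the third, we may assume $k < n$. We always have $|x| H_0^*(x) \geq \log (1 + |x|)$, by definition or by Lemma~\ref{lem:counts}, and $\sum_{w \in Q} |w_s| \geq n - k$. Hence $n H_k^*(s) \geq \log (1 + n - k) \geq \log n - k$.

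Gagie's upper bound rests on the following result, which we state only for comparison.

\begin{theorem}[Manzini, 2001] \label{thm:Man01}
The BWT followed by move-to-front, run-length and arithmetic coding yields at most $(5 + \epsilon) n H_k^*(s) + \log n + g_k$ bits for every $k$, where $g_k$ does not depend on $s$.
\end{theorem}

Theorem~\ref{thm:logspace} and~\eqref{eq:modified} will give us the same bound, so it remains to remove the random access. Chen and Yap~\cite{CY91} and Hernich and Schweikardt~\cite{HS08} showed how to trade space for head reversals, and Gagie~\cite{Gag12} applied this to the BWT to obtain $\Oh{\log n}$ passes over a constant number of streams. Because we may keep $\Oh{\log n}$ bits in memory, we need only the easy step of those simulations, which is repeated doubling.

\begin{theorem} \label{thm:upper}
With two streams of polynomial length, $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes, we can encode $s$ in at most
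\[(5 + \epsilon) n H_k^*(s) + \log n + \Oh{\sigma^{k+1}}\]
bits for all $k \geq 0$ at once, and decode it again. In particular, we obtain an entropy-only bound with $\lambda = 6 + \epsilon$ and $g_k = \Oh{\sigma^{k+1}}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:logspace} with $\epsilon / 2$. Both bounds on the length follow from $n H_k(s) \leq n H_k^*(s)$ and $\log n \leq n H_k^*(s) + k$.

The encoder and decoder use $\Oh{\log n}$ bits of memory on inputs of length $\Oh{n}$, so each halts within $n^c$ steps for some constant $c$. To simulate either one, we first find $n$, by counting or by reading the start of the encoding, and append a separator to the input. We can double the contents of the first stream in $\Oh{1}$ passes, by copying them to the second stream, rewinding it, and appending the copy to the first. After $\lceil c \log n \rceil$ doublings we have at least $n^c$ copies of the input. We rewind and make one last pass, in which we simulate the $j$th step while scanning the $j$th copy, using a counter to pick out the character that step reads. \qed
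\end{proof}

The second stream is idle in the last pass, so it can hold the output if no separate output tape is provided. The other half of Gagie's theorem follows just as quickly.

\begin{theorem} \label{thm:lower}
No deterministic lossless compressor with one stream and polylogarithmic memory and passes achieves an entropy-only bound with $g_k \leq 2^{2^{o(k)}}$.
\end{theorem}

\begin{proof}
Take $s$ and $k = \Theta(\log \log n)$ from Theorem~\ref{thm:periodic}. By~\eqref{eq:modified}, $n H_k^*(s) \leq \sigma^k (1 + \log n)$, which is polylogarithmic, and $g_k \leq 2^{(\log n)^{o(1)}} = n^{o(1)}$. Thus $\lambda n H_k^*(s) + g_k = o(n)$, whereas the encoding has more than $n / 4$ bits. \qed
\end{proof}

We close by explaining the condition on $g_k$. The proof in~\cite{Gag12} needs it too, since it neglects $g_k$ in comparison with $n$ when $k = \Theta(\log \log n)$. In fact, for any constant $\delta > 0$, one stream suffices if we allow $g_k = \Oh{2^{2^{\delta k}}}$. To see this, let the encoder of Theorem~\ref{thm:logspace} try only those $k$ that also satisfy $2^{\delta k} \leq \log n$. Their tables fit in polylogarithmic memory, so each takes $\Oh{1}$ passes over the input to build and use. For every newly omitted $k$ we have $n < 2^{2^{\delta k}}$, so $g_k$ alone covers the $\Oh{n}$ bits of the encoding of order 0.

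\end{document}
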